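\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{Rough kernel hedging without integrable kernels}
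\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The representer theorem of Mu\c{c}a Cirone and Salvi \cite{CS} writes the optimal kernel hedge as an average of features, weighted by a subgradient of the loss. It requires a locally compact space of scenarios, a loss of polynomial growth and a moment of the kernel. For the signature kernel of the prices, the last requirement already fails in the Black--Scholes model. We prove a representer theorem for this kernel under every law on geometric rough paths, for convex losses of any growth. For It\^o gains and losses of growth $p$, a $p$-th moment of the prices suffices. In the It\^o case we also show that bounded signature kernel strategies are dense among predictable strategies when the drift satisfies a Carleman condition. The condition is sharp, and every continuous local martingale satisfies it. As a result the hedge fitted to sample paths, combined with a stopping rule, attains the optimal risk in the limit. The kernel is never normalised or rescaled.
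\end{abstract}

\section{Introduction}

A claim that cannot be replicated is hedged by minimising a loss of the terminal error. For quadratic losses there is a well-developed theory \cite{Schweizer}, but computing its solutions requires a model. Data-driven methods instead fit a strategy to sample paths. Deep hedging \cite{Deep} uses neural networks, which leads to a non-convex problem. Signature hedging \cite{LNP,GWZ} uses linear functionals of a truncated signature, whose size grows exponentially with the level.

Mu\c{c}a Cirone and Salvi \cite{CS} take the strategy $f$ in a reproducing kernel Hilbert space (RKHS), the main example being that of the untruncated signature kernel \cite{KO,Goursat}. They show that the gain of $f$ is an inner product $\sprod{f}{\Phi}$ with a rough integral $\Phi$. Their main result \cite[Thms.~1 and~5]{CS}, derived from \cite{DeVito}, identifies the minimiser of the regularised risk as
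\begin{equation}\label{eq:old}
f^*=-\frac1\lambda\,\E[\alpha^*\Phi],\qquad \alpha^*\in\partial V(\sprod{f^*}{\Phi}).
\end{equation}
It assumes that the space of scenarios is locally compact and second countable, that the convex loss $V$ grows at most like a $p$-th power, and that
\begin{equation}\label{eq:moment}
\E\norm{\Phi}^p<\infty .
\end{equation}
The serious restriction is \eqref{eq:moment}. In the Black--Scholes market on which the method is tested in \cite{CS}, it fails for every $p>0$ (Proposition~\ref{prop:BS}). The theorem then applies to each finite sample, but not to the market that generated it. The comparison with the true optimal hedge in \cite[Thm.~2]{CS} is similarly limited, as it discards the loss incurred outside a compact set.

Related results have the same restriction. The general representer theorem of \cite[Ch.~5]{SC} needs no topology but is stated for bounded kernels. The mean-variance version in \cite{FMH} assumes local compactness and \eqref{eq:moment}, and the version for learned kernels in \cite{DHM} concerns finite samples. The analysis of signature kernel ridge regression by Bayer and Kellermann \cite{BK} assumes that the kernel is integrable on the diagonal and that the RKHS is dense in $L^2$. Such density is known under an exponential moment of the rough path norm \cite{CP}, or when the expected signature has infinite radius of convergence \cite{CFL}. Both conditions exclude lognormal prices. Moment conditions can be avoided by normalising the signature \cite{CO,BPS,BK}, but this changes the kernel and hence the hedge.

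\paragraph{Contributions.}
We characterise the minimiser for every kernel, law and nonnegative convex loss, and show that \eqref{eq:old} holds when tested against any strategy all of whose multiples have finite risk (Theorem~\ref{thm:general}). For a general kernel there may be no such strategy except zero, and \eqref{eq:old} can be false. Our main result, Theorem~\ref{thm:main}, is that for the signature kernel these strategies are dense, so that $\alpha^*$ determines $f^*$ through an explicit formula. In geometric rough markets this removes all three hypotheses of \cite{CS}. In It\^o markets it removes local compactness and replaces \eqref{eq:moment} by a moment of the prices.

We then remove the compact set from the comparison with the optimal hedge. Theorem~\ref{thm:universal} shows that the ordinary signature kernel is $L^p$-universal for every continuous local martingale, with no moment assumption. It allows a drift under a Carleman condition, which Proposition~\ref{prop:sharp} shows to be sharp. The bounded functions that we use have low frequencies only, and the proof recovers the others from the quadratic variation. Theorem~\ref{thm:conv} deduces the convergence of the fitted hedge.

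\paragraph{Outline of the paper.}
Section~\ref{sec:quad} isolates the difficulty in the quadratic case. Section~\ref{sec:sig} studies bounded signature strategies. Section~\ref{sec:general} contains the representer and convergence theorems, and Section~\ref{sec:BS} applies them to the Black--Scholes model. The longer proofs are in the appendices.

\section{Motivating Example - Quadratic Loss}\label{sec:quad}

\subsection{Feature Map $\Phi$}

Let $(\cX,\mathcal F,\mu)$ be any probability space, with expectation $\E$, and fix a horizon $T>0$. Strategies are elements of the RKHS $\cH$ of an operator-valued kernel $K$ on market histories. By \cite[Thm.~4]{CS}, if $t\mapsto K(\mathbf X|_{[0,t]},\cdot)$ is controlled by the price rough path $\mathbf X$, then the terminal gain of $f\in\cH$ is
\[
G_f=\sprod{f}{\Phi},\qquad \Phi=\int_0^TK(\mathbf X|_{[0,t]},\cdot)\D\mathbf X_t\in\cH .
\]
For Theorems~\ref{thm:quad} and~\ref{thm:general}, $\Phi:\cX\to\cH$ can be any map into a real Hilbert space such that $\cK_\Phi(x,y)=\sprod{\Phi_x}{\Phi_y}$ is measurable. Then $\norm\Phi$ is measurable. So is every $G_f$, as a pointwise limit of linear combinations of the functions $\cK_\Phi(x,\cdot)$. When $\E[|\alpha|\norm\Phi]<\infty$, we write $\E[\alpha\Phi]$ for the vector that represents $h\mapsto\E[\alpha G_h]$.

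\subsection{Recasting the Problem}

Given a payoff $\pi\in L^2$, a capital $\pi_0\in\R$ and $\lambda>0$, consider\footnote{The penalty is printed without the square in \cite[Thms.~1 and~5]{CS}. We read it as squared, which is what \eqref{eq:old} and \cite{DeVito} require.}
\begin{equation}\label{eq:quad}
\min_{f\in\cH}\ \E\big[(\pi-\pi_0-G_f)^2\big]+\frac\lambda2\norm f^2 .
\end{equation}
Put $\iota\alpha=\E[\alpha\Phi]$ for those $\alpha\in L^2$ with $\E[|\alpha|\norm\Phi]<\infty$. This domain is dense, since it contains every $\alpha\in L^2$ that vanishes outside some set $\{\norm\Phi\le k\}$. Without \eqref{eq:moment} the operator $\iota$ may be unbounded. It is natural to extend it as an improper integral, setting $\bar\iota\alpha=\lim_k\iota\alpha_k$ whenever $\alpha_k\to\alpha$ in $L^2$ and the limit exists. This is unambiguous exactly when $\iota$ is closable.

\begin{theorem}\label{thm:quad}
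The operator $\iota$ is closable if and only if $\cD_2=\{f:G_f\in L^2\}$ is dense in $\cH$. In that case the operator $\Xi\alpha=G_{\bar\iota\alpha}$, defined when $\bar\iota\alpha$ exists and lies in $\cD_2$, is self-adjoint and nonnegative on $L^2$. The equation
\begin{equation}\label{eq:resolvent}
\Big(\frac12\mathrm{Id}+\frac1\lambda\Xi\Big)\alpha^*=\pi_0-\pi
\end{equation}
has a unique solution, and $f^*=-\lambda^{-1}\bar\iota\alpha^*$ is the unique minimiser of \eqref{eq:quad}.
\end{theorem}

\begin{proof}
We have $\sprod{\iota\alpha}{h}=\E[\alpha G_h]$, so $\iota^*h=G_h$ for $h\in\cD_2$. Conversely, if $h$ is in the domain of $\iota^*$, testing with $\alpha$ supported on $\{\norm\Phi\le k\}$ gives $G_h=\iota^*h\in L^2$. Thus $\iota^*$ has domain $\cD_2$. A densely defined operator is closable if and only if its adjoint is densely defined, and then $\Xi=\iota^*\bar\iota$ is self-adjoint and nonnegative by von Neumann's theorem \cite[Thms.~VIII.1 and~X.25]{RS}. Hence \eqref{eq:resolvent} has a unique solution, and it reads $\alpha^*=2(G_{f^*}+\pi_0-\pi)$ with $f^*\in\cD_2$. The objective is infinite outside $\cD_2$. For $h\in\cD_2$, its increment from $f^*$ to $f^*+h$ is
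\[
\E[\alpha^*G_h]+\lambda\sprod{f^*}{h}+\E[G_h^2]+\tfrac\lambda2\norm h^2=\E[G_h^2]+\tfrac\lambda2\norm h^2 .\qedhere
\]
\end{proof}

Under \eqref{eq:moment} with $p=2$, $\Xi$ is the integral operator of $\cK_\Phi$ and we recover \cite[Thm.~1]{CS}. That hypothesis cannot simply be deleted.

\begin{example}\label{ex:false}
Let $\cH=\R$, $\pi-\pi_0=1$ and $\Phi>0$, with $\E\Phi<\infty=\E\Phi^2$. Only $f^*=0$ has finite risk, so $\alpha^*=-2$. The expectation in \eqref{eq:old} exists, but the formula gives $2\E\Phi/\lambda\neq0$.
\end{example}

The question is therefore whether strategies of finite risk are dense in $\cH$.

\section{Bounded Signature Strategies for Hedging}\label{sec:sig}

Let $Z$ be an $\R^m$-valued path whose first $d$ coordinates are the prices $X$. Any further coordinates are signals. Put $\hat Z_t=(t,Z_t)$, with time as coordinate $0$. Let $\W$ be the set of words in $\{0,\dots,m\}$, and let $S_t=\mathrm{Sig}(\hat Z)_{0,t}\in l^2(\W)$. The signature kernel is the $l^2$ inner product of signatures multiplied by $\mathrm{Id}_d$. Its RKHS is $\cH=l^2(\W;\R^d)$, where $f\in\cH$ holds the position
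\[
f(t)=\sum_{w\in\W}f_wS^w_t\in\R^d
\]
at time $t$; see Appendix~\ref{app:sig}. We consider the two kinds of market that appear in \cite{CS}.

\begin{definition}
In a \emph{geometric market}, $\hat Z$ is a random time-augmented geometric rough path, of any regularity and with any law. Gains are rough integrals against this lift, so that $\Phi^{w,i}=S_T^{wi}$ for $1\le i\le d$.

In an \emph{It\^o market}, $Z=Z_0+M+A$ is a continuous semimartingale with deterministic $Z_0$, local martingale part $M$ and drift $A$. Here $S$ is the Stratonovich signature and gains are It\^o integrals, so that $\Phi=\Phi_T$ for the continuous $\cH$-valued process $\Phi_t=\int_0^tS_s\otimes\mathrm dX_s$.
\end{definition}

\subsection{Density in the RKHS}

Let $\cB$ be the space of $\ell\in l^2(\W)$ such that $\sprod{\ell}{S_t}$ is bounded, uniformly over $t\le T$ and over all time-augmented geometric rough paths. We construct elements of $\cB$ by developing the path into a compact group, as Chevyrev and Lyons do \cite{CL}. The use of tridiagonal skew-symmetric matrices to isolate one word appears in \cite{LLNT}.

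Fix a word $w=w_1\cdots w_n$, and let $E_{kl}$, $0\le k,l\le n$, be the matrix units. Define
\[
\Lambda_j=\sum_{k:\,w_k=j}(E_{k-1,k}-E_{k,k-1}),\qquad
\ell^{w,\varepsilon}=\sum_{v\in\W}\varepsilon^{|v|-n}(\Lambda_v)_{0n}\,e_v ,
\]
where $\Lambda_v=\Lambda_{v_1}\cdots\Lambda_{v_{|v|}}$ and $0<\varepsilon<1/(2\sqrt{m+1})$.

\begin{lemma}\label{lem:bounded}
We have $|\sprod{\ell^{w,\varepsilon}}{S_t}|\le\varepsilon^{-n}$ on every path, and $\ell^{w,\varepsilon}\to e_w$ in $l^2(\W)$ as $\varepsilon\to0$. If $n\ge1$, then $\ell^{w,\varepsilon}$ is supported on words ending in the letter $w_n$.
\end{lemma}

\begin{proof}
The matrices are tridiagonal. Hence $(\Lambda_v)_{0n}=0$ for $|v|<n$, and $(\Lambda_v)_{0n}=\prod_k(\Lambda_{v_k})_{k-1,k}=\one_{v=w}$ for $|v|=n$. Since $\norm{\Lambda_j}\le2$,
\[
\norm{\ell^{w,\varepsilon}-e_w}^2\le\sum_{k>n}\varepsilon^{2(k-n)}\big(4(m+1)\big)^k=O(\varepsilon^2).
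\]
Along a piecewise smooth path, $U_t=\sum_v\varepsilon^{|v|}S_t^v\Lambda_v$ solves $\mathrm dU=\varepsilon U\sum_j\Lambda_j\D\hat Z^j$ with $U_0=\mathrm{Id}$. It is therefore orthogonal, and $\sprod{\ell^{w,\varepsilon}}{S_t}=\varepsilon^{-n}(U_t)_{0n}$. The bound passes to geometric rough paths by continuity. Finally, column $n$ of $\Lambda_j$ is zero unless $j=w_n$.
\end{proof}

For $w\in\W$ and $1\le i\le d$, define the \emph{test strategy} $h=h^{w,i,\varepsilon}\in\cH$ by
\begin{equation}\label{eq:test}
h_{v,j}=
\begin{cases}
(\ell^{wi,\varepsilon})_{vj}&\text{in a geometric market},\\
(\ell^{w,\varepsilon})_v\,\one_{j=i}&\text{in an It\^o market}.
\end{cases}
\end{equation}
In both cases $h^{w,i,\varepsilon}$ tends to the basis vector $e_{w,i}$ of $\cH$. In an It\^o market it has bounded \emph{positions}. In a geometric market, the last assertion of the lemma gives $G_h=\sprod{\ell^{wi,\varepsilon}}{S_T}$, so it has a bounded \emph{gain}.

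\subsection{Density among Predictable Strategies}

Consider an It\^o market. Let $\cP$ be the predictable $\sigma$-field of the completed natural filtration of $Z$. It is generated by the map $(t,x)\mapsto(t,Z_{\cdot\wedge t}(x))$ and the evanescent sets. Fix $p\in[1,\infty)$, let $A^X$ be the drift of $X$, and put
\begin{equation}\label{eq:seminorm}
\norm\theta_*=\Big\lVert\Big(\int_0^T|\theta_t|^2\D\Tr[X]_t\Big)^{1/2}\Big\rVert_{L^p}+\Big\lVert\int_0^T|\theta_t|\,|\mathrm dA^X_t|\Big\rVert_{L^p}.
\end{equation}
Let $\Theta^p$ be the space of $\cP$-measurable $\R^d$-valued $\theta$ with $\norm\theta_*<\infty$. We write $X\in\mathbf H^p$ if $\norm1_*<\infty$. For a martingale and $p>1$ this just means $X_T\in L^p$. The Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{eq:BDG}
\Big\lVert\sup_{t\le T}\Big|\int_0^t\theta\cdot\mathrm dX\Big|\Big\rVert_{L^p}\le C\norm\theta_* .
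\end{equation}

Let $Q_t=\Tr[Z]_t$ and $\Gamma_R=\int_0^T\one_{Q_t\le R}\,|\mathrm dA_t|$. Thus $\Gamma_R$ is the variation of the drift before the quadratic variation exceeds $R$. With the convention $1/0=\infty$, our condition is
\begin{equation}\label{eq:C}
\sum_{n\ge1}\frac1{\norm{\Gamma_R}_{L^n}}=\infty\qquad\text{for every }R>0. \tag{C}
\end{equation}
It holds for every continuous local martingale. More generally it holds if each $\Gamma_R$ has an exponential moment, since then $\norm{\Gamma_R}_{L^n}=O(n)$. For instance, if $\mathrm dA=\mathrm d[Z]\,b$ and $\int_0^Tb^\top\mathrm d[Z]\,b$ is bounded, then $\Gamma_R$ is bounded by the Kunita--Watanabe inequality. This covers all models with a bounded market price of risk, whatever the volatility.

\begin{theorem}[Universality]\label{thm:universal}
In an It\^o market satisfying \eqref{eq:C}, let $p\in[1,\infty)$.
\begin{enumerate}[label=\roman*.]
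\item The variables $\sprod{\ell}{S_T}$, $\ell\in\cB$, are dense in $L^p(\sigma(Z))$.
\item If $X\in\mathbf H^p$, then for every $\theta\in\Theta^p$ there are $f_n\in\cB^d\subset\cH$ with $\norm{f_n(\cdot)-\theta}_*\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:universal}.
\end{proof}

\begin{remark}
The Stone--Weierstrass theorem does not apply, because $\cB$ is not an algebra. The function $\cos(c(X_t^1-X_0^1))$ belongs to the RKHS only for $|c|<1$. The proof instead averages low frequencies with rapidly changing random signs. This produces $e^{-aQ_t}$, which allows us to localise to $\{Q_t\le R\}$. There the martingale part has Gaussian tails, and low frequencies determine all the others.
\end{remark}

No weaker bound on the moments of the drift would do.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $0<c_1\le c_2\le\cdots$ with $\sum_n1/c_n<\infty$. There is a one-dimensional It\^o market $Z=X$, with law equivalent to Wiener measure, such that $X\in\mathbf H^p$ for all $p$ and $\norm{\Gamma_R}_{L^n}\le Cc_n$ for all $n$ and $R$, in which the following holds. The claim $\pi=\cos(2X_T)$ is replicated from $\pi_0=e^{-2T}$ by a bounded strategy, yet
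\[
\norm{\pi-\pi_0-G_f}_{L^2}\ge\tfrac12e^{-2T}\qquad\text{for every }f\in\cH .
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\section{A General Theory}\label{sec:general}

\subsection{General Setting}

We return to an arbitrary feature map. Payoffs and other labels are treated as part of the scenario $x$.

\begin{definition}
A \emph{loss} is a function $V:\R\times\cX\to[0,\infty)$, convex in the first variable and measurable in the second, with $\E V(0,\cdot)<\infty$. It is a \emph{$p$-loss} if $V(u,x)\le a(x)+b|u|^p$ for some $a\in L^1$ and $b\ge0$.
\end{definition}

We suppress $x$ from the notation and put
\begin{gather*}
\cR(f)=\E V(G_f),\qquad J(f)=\cR(f)+\tfrac\lambda2\norm f^2,\\
\cD=\{f:\cR(f)<\infty\},\qquad \cD_0=\{h:\cR(th)<\infty\text{ for all }t\in\R\}.
\end{gather*}
By convexity, $\cD_0$ is a linear subspace. For a $p$-loss and $s\in\partial V(u)$, taking $r=1+a^{1/p}+|u|$ in the inequality $|s|r\le\max V(u\pm r)$ gives
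\begin{equation}\label{eq:subgrad}
|s|\le(1+2^pb)\,(1+a^{1/p}+|u|)^{p-1}.
\end{equation}
In particular $G\mapsto\E V(G)$ is then continuous on $L^p$.

\begin{definition}
A \emph{multiplier} for $f\in\cD$ is a measurable $\alpha$ with $\alpha\in\partial V(G_f)$ almost surely and such that, for every $h\in\cD$, $\alpha G_h$ is integrable and
\begin{equation}\label{eq:VI}
\E[\alpha G_{h-f}]+\lambda\sprod{f}{h-f}\ge0 .
\end{equation}
\end{definition}

\subsection{The Optimization Problem - Arbitrary Kernels}

\begin{theorem}\label{thm:general}
Let $V$ be a loss and $\lambda>0$.
\begin{enumerate}[label=\roman*.]
\item $J$ has a unique minimiser $f_\lambda$. An element of $\cD$ equals $f_\lambda$ if and only if it has a multiplier.
\item Every multiplier $\alpha$ of $f_\lambda$ satisfies
\begin{equation}\label{eq:weak}
\sprod{f_\lambda}{h}=-\frac1\lambda\,\E[\alpha\sprod{\Phi}{h}]\qquad\text{for all }h\in\cD_0 .
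\end{equation}
\item There are a multiplier $\alpha$ and bounded variables $\beta_k$, each supported on a set where $\norm\Phi$ is bounded, such that $\beta_k\to\alpha$ almost surely and $-\lambda^{-1}\E[\beta_k\Phi]\to f_\lambda$ in $\cH$.
\item If $\cH$ is separable, the minimiser for the empirical measure of $n$ independent samples from $\mu$ converges to $f_\lambda$ in $\cH$, almost surely as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\begin{remark}
Suppose that $\cD=\cD_0$, as for $V(u)=|\pi-\pi_0-u|^p$ with $\pi\in L^p$. Then \eqref{eq:VI} is equivalent to the identity \eqref{eq:weak}, which together with $\alpha\in\partial V(G_f)$ characterises the minimiser. For a $p$-loss satisfying \eqref{eq:moment} we have $\cD=\cD_0=\cH$, and $\alpha\in L^{p/(p-1)}$ by \eqref{eq:subgrad}. Hence Theorem~\ref{thm:general} contains \cite[Thm.~5]{CS}.
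\end{remark}

\subsection{The Optimization Problem - Explicit Solutions}

In Example~\ref{ex:false} we have $\cD_0=\{0\}$, so \eqref{eq:weak} says nothing. The signature kernel behaves differently.

\begin{theorem}[Representer]\label{thm:main}
Let $K$ be the signature kernel and $\lambda>0$. Assume one of the following.
\begin{enumerate}[label=(\alph*)]
\item The market is geometric, and $V$ is a loss with $\E V(c)<\infty$ for every constant $c$.
\item The market is It\^o with $X\in\mathbf H^p$, and $V$ is a $p$-loss.
\end{enumerate}
Then $\cD_0$ is dense in $\cH$, and all conclusions of Theorem~\ref{thm:general} hold. For any multiplier $\alpha$, the optimal hedge $f_\lambda$ is the only vector satisfying \eqref{eq:weak}, and its coefficients are
\begin{equation}\label{eq:coeff}
(f_\lambda)_{w,i}=-\frac1\lambda\,\lim_{\varepsilon\to0}\E\big[\alpha\sprod{\Phi}{h^{w,i,\varepsilon}}\big].
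\end{equation}
For the quadratic loss with $\pi\in L^2$, and $p=2$ in case (b), the multiplier is the unique solution of \eqref{eq:resolvent} and $f_\lambda=-\lambda^{-1}\bar\iota\alpha$.
\end{theorem}

\begin{proof}
Let $h$ be a test strategy \eqref{eq:test} and $t\in\R$. In case (a), $|tG_h|\le c$ for a constant $c$, so $V(tG_h)\le V(c)+V(-c)$ is integrable. In case (b), $G_h\in L^p$ by \eqref{eq:BDG}. In both cases $h\in\cD_0$. By Lemma~\ref{lem:bounded}, the closure of $\cD_0$ contains every $e_{w,i}$ and so equals $\cH$. Taking $h=h^{w,i,\varepsilon}$ in \eqref{eq:weak} and letting $\varepsilon\to0$ gives \eqref{eq:coeff}. For the quadratic loss $\cD_0=\cD_2$, so Theorem~\ref{thm:quad} applies.
\end{proof}

\begin{example}
In a geometric market, \eqref{eq:coeff} for the empty word says that the initial holding in asset $i$ is
\[
-\frac1\lambda\lim_{\varepsilon\to0}\E\Big[\alpha\,\frac{\sin(\varepsilon(X_T^i-X_0^i))}{\varepsilon}\Big].
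\]
The limit exists even when $X_T$ has no moment of any positive order and the loss is exponential.
\end{example}

The theorems extend to optimised certainty equivalents \cite{BT}, that is, to the risk measures $\rho(L)=\inf_{c\in\R}\{c+\E\varphi(L-c)\}$. Up to additive constants, the choices $\varphi(r)=r^+/(1-\beta)$, $e^{\gamma r}/\gamma$ and $\gamma r^2/2$, with $0<\beta<1$ and $\gamma>0$, give expected shortfall, entropic risk and the mean-variance criterion of \cite{FMH}.

\begin{corollary}
Let $\varphi:\R\to[0,\infty)$ be convex with a subgradient $s>1$ at some point, and let $\E\varphi(\pi-c)<\infty$ for all $c$. For any feature map, $\rho(\pi-G_f)+\frac\lambda2\norm f^2$ has a unique minimiser. It is the vector $f_\lambda$ associated with the loss $V(u)=\varphi(\pi-c^*-u)$, for some $c^*\in\R$.
\end{corollary}

\begin{proof}
The function $F(c,f)=c+\E\varphi(\pi-c-G_f)+\frac\lambda2\norm f^2$ is convex, and it is lower semicontinuous by Fatou's lemma. Choose an event $E$ with $s\mu(E)>1$ on which $|\pi|+\norm\Phi$ is bounded. Since $\varphi\ge0$ and $\varphi(r)\ge sr-C$,
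\[
F(c,f)\ge\max\big\{c,\ (1-s\mu(E))c-C'(1+\norm f)\big\}+\tfrac\lambda2\norm f^2 .
\]
So $F$ is coercive and has a minimiser $(c^*,f^*)$. The function $\inf_cF(c,\cdot)$ is strongly convex, so $f^*$ is its only minimiser. Finally, $f^*$ minimises $F(c^*,\cdot)$.
\end{proof}

\subsection{Convergence to the Optimal Hedge}

In an It\^o market, the benchmark is
\[
v^*=\inf_{\theta\in\Theta^p}\E V\Big(\int_0^T\theta\cdot\mathrm dX\Big).
\]
The space $\cH$ can contain doubling strategies, as Example~\ref{ex:doubling} shows. To exclude them, we close all positions at the time
\[
\sigma_R=\inf\{t:\norm{\Phi_t}\ge R\}\wedge T .
\]
This time is observable, since $\norm{\Phi_t}^2$ is the diagonal value of $\cK_\Phi$ on the history up to $t$. The stopped strategy has gain $\sprod{f}{\Phi_{\sigma_R}}$, and we denote its risk by $\cR_R(f)$. Given independent samples $x_1,\dots,x_n$ from $\mu$, let $\hat f_n$ minimise
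\[
\frac1n\sum_{j=1}^nV\big(\sprod{f}{\Phi_{\sigma_{R_n}}(x_j)},x_j\big)+\frac{\lambda_n}2\norm f^2 .
\]
This is the algorithm of \cite{CS} with each integral in the Gram matrix stopped at $\sigma_{R_n}$.

\begin{theorem}\label{thm:conv}
Consider an It\^o market satisfying \eqref{eq:C}, with $X\in\mathbf H^p$, and let $V$ be a $p$-loss.
\begin{enumerate}[label=\roman*.]
\item $\lim_{\lambda\to0}\cR(f_\lambda)=\inf_{\cH}\cR\le\inf_{\cB^d}\cR=v^*$.
\item If $R_n\to\infty$, $\lambda_n\to0$ and $(R_n/\lambda_n)^{2p}\,n^{-1/\max(p,2)}\to0$, then $\cR_{R_n}(\hat f_n)\to v^*$ in probability.
\item Suppose in addition that $X$ is a martingale, $p=2$ and the loss is quadratic. Let $\theta^*$ be the optimal $\cP$-measurable hedge in $L^2(X)$. Then the strategies $\hat f_n(t)\one_{t\le\sigma_{R_n}}$ converge to $\theta^*$ in the norm of $L^2(X)$, in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
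For every $h\in\cH$ we have $\cR(f_\lambda)\le\cR(h)+\frac\lambda2\norm h^2$, which gives the first equality in (i). The last follows from Theorem~\ref{thm:universal}, \eqref{eq:BDG} and the continuity of the risk on $L^p$. Part (ii) is proved in Appendix~\ref{app:conv}. For (iii), $\Theta^2$ is dense in $L^2(X)$, so $v^*$ is the risk of $\theta^*$. The stopped strategies have bounded gains processes, so they lie in $L^2(X)$. By orthogonality and the It\^o isometry, their excess risk is their squared distance to $\theta^*$.
\end{proof}

\begin{example}\label{ex:doubling}
The inequality in (i) can be strict. Let $W$ be a Brownian motion, let $N=\int W^2\D W$, and let $\tau$ be the first time that $N=1$. Then $\tau<\infty$, and $[N]_\tau$ has the law of a Brownian hitting time, so $\E[N]_\tau^{1/3}<\infty$. Since $W^6-15[N]$ is a martingale, Lenglart's inequality \cite[Prop.~IV.4.7]{RY} gives $\E\sup_{t\le\tau}W_t^2\le C\,\E[N]_\tau^{1/3}$. Hence $X_t=W_{\tau\wedge(t/(T-t))}$ is a square-integrable martingale on $[0,T]$. The strategy $f(t)=X_t^2=2S_t^{11}$ has gain $1$. For the quadratic loss with $\pi-\pi_0=1$, we get $\inf_\cH\cR=0$ and $v^*=1$.
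\end{example}

\section{Validation in the Black--Scholes Model}\label{sec:BS}

Let $Z=X$ with $X_0=1$ and $\mathrm dX_t=\sigma X_t\D W_t$, where $\sigma>0$. This is the It\^o market simulated in \cite[Sect.~5]{CS}. It lies outside the scope of the earlier theorems.

\begin{proposition}\label{prop:BS}
There is $f\in\cH$ with $\E|G_f|^p=\infty$ for every $p>0$. In particular \eqref{eq:moment} fails for every $p>0$.
\end{proposition}

\begin{proof}
Give the word $1\cdots1$ of length $n$ the coefficient $2^{-n}$, so that $f(t)=e^{(X_t-1)/2}$. By It\^o's formula,
\[
G_f=2\big(e^{(X_T-1)/2}-1\big)-\frac{\sigma^2}4\int_0^Te^{(X_t-1)/2}X_t^2\D t .
\]
Consider the three independent events
\[
X_{T/3}\in[2r,3r],\qquad X_t/X_{T/3}\in[\tfrac12,2]\ \text{ on }[T/3,2T/3],\qquad X_T/X_{2T/3}\le1/(6r).
\]
For large $r$ their intersection has probability at least $e^{-C\log^2r}$. On it, $X_T\le1$ and $X\ge r$ throughout the middle third of $[0,T]$. Hence $|G_f|\ge\sigma^2Tr^2e^{(r-1)/2}/12$ there. Let $r\to\infty$.
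\end{proof}

On the other hand, \eqref{eq:C} holds, $X\in\mathbf H^2$ and the market is complete. Theorems~\ref{thm:general}, \ref{thm:main} and~\ref{thm:conv} therefore give the following counterpart of the convergence observed numerically in \cite{CS}.

\begin{corollary}
Let $\pi\in L^2(\sigma(X))$ and $\pi_0=\E\pi$, and use the quadratic loss.
\begin{enumerate}[label=\roman*.]
\item For each $\lambda>0$, the fitted hedges of \cite{CS} converge in $\cH$, almost surely, to $f_\lambda=-\lambda^{-1}\bar\iota\alpha^*$, where $\alpha^*$ solves \eqref{eq:resolvent}.
\item As $\lambda\to0$, $\pi_0+G_{f_\lambda}\to\pi$ in $L^2$.
\item With $R_n=1/\lambda_n=n^{1/20}$, the stopped fitted strategies converge in $L^2(X)$, in probability, to the replicating strategy. For a European option this is the delta hedge.
\end{enumerate}
\end{corollary}

\section{Conclusion}

The signature RKHS has a dense subspace of strategies that are bounded on all of path space. This property can replace integrability of the kernel in the representer theorem. Combined with the quadratic variation, it also yields convergence to the optimal hedge in continuous semimartingale markets, under a sharp moment condition on the drift. The convergence results are qualitative: we have not obtained a rate for the approximation error.

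\appendix

\section{Facts about Signatures}\label{app:sig}

By a time-augmented geometric rough path we mean a limit, in a H\"older or variation rough path metric, of lifts of piecewise smooth paths $(t,Z^n_t)$. The Stratonovich lift of a time-augmented continuous semimartingale is almost surely of this kind \cite[Ch.~14]{FV}. By Lyons' extension theorem, with its factorial decay and continuity \cite{LCL}, $S$ is a continuous path in $l^2(\W)$, and the signatures of the approximations converge to it in $l^2(\W)$. It therefore suffices to check our pathwise bounds and identities for $\sprod{\ell}{S_t}$ on piecewise smooth paths.

The RKHS of a feature map consists of the linear functionals of that map, with the quotient norm \cite[Thm.~4.21]{SC}. Here no quotient is needed. Suppose that $\sprod{\ell}{S_t}=0$ for all paths and all $t\le T$. Using piecewise linear paths, the entire function $(a_1,\dots,a_n)\mapsto\sprod{\ell}{e^{a_1}\otimes\cdots\otimes e^{a_n}}$ vanishes on an open subset of $(\R^{m+1})^n$, hence everywhere. Differentiating once in each $a_k$ at zero gives $\ell_w=0$ for $|w|=n$.

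\section{Proof of Universality}\label{app:universal}

We prove both parts of Theorem~\ref{thm:universal} together. For (ii), $\norm\cdot_*$ is the seminorm \eqref{eq:seminorm}. For (i), put instead $\norm\theta_*=\norm{\theta_T}_{L^p}$, and identify a $\sigma(Z)$-measurable $Y$ with the process $Y\one_{t=T}$. Condition \eqref{eq:C} forces $\Gamma_R$ to have all moments. So in both cases H\"older's inequality gives, for every random variable $Y$,
\begin{equation}\label{eq:local}
\norm{Y\one_{Q\le R}}_*\le C_R\norm Y_{L^{2p}} .
\end{equation}

By truncation, and working one coordinate at a time, it is enough to approximate bounded real $\cP$-measurable processes. Let $L$ be a linear functional on these processes, with $|L(\theta)|\le\norm\theta_*$, that vanishes on $\sprod{\ell}{S}$ for all $\ell\in\cB$. By the Hahn--Banach theorem it suffices to show that $L=0$.

By dominated convergence, $\eta(E)=L(\one_E)$ is a finite signed measure on $\cP$. It vanishes on evanescent sets, and $L(\theta)=\int\theta\D\eta$. The Hahn decomposition and monotone convergence give
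\begin{equation}\label{eq:eta}
\int\theta\D|\eta|\le\norm\theta_*\qquad\text{for all $\cP$-measurable }\theta\ge0 .
\end{equation}
Below, $\chi$ is an arbitrary bounded Borel function on $[0,T]$. For a deterministic step function $y:[0,T]\to\R^m$ we write $I_t(y)=\int_0^ty\cdot\mathrm dZ$.

\medskip\noindent\emph{Step 1: low frequencies.} We claim that
\begin{equation}\label{eq:step1}
\int\chi(t)\,e^{\ii I_t(y)}\D\eta=0\qquad\text{whenever }\sup|y|<1 .
\end{equation}
For $a\in\R^{m+1}$ with $|a|<1$, let $r(a)=\sum_{n\ge0}(\ii a)^{\otimes n}$. Given such vectors $a_0,\dots,a_k$, put
\[
\ell_k=r(a_0)\otimes e_0\otimes r(a_1)\otimes\cdots\otimes e_0\otimes r(a_k).
\]
Since $\norm{\ell\otimes a}=\norm\ell\,|a|$, we have $\norm{\ell_k}\le\prod_j(1-|a_j|)^{-1}$. Let $Y_t^k=\sprod{\ell_k}{S_t}$, with the pairing extended bilinearly. Then $Y_t^0=e^{\ii a_0\cdot(\hat Z_t-\hat Z_0)}$. For $k\ge1$, the identity $\ell_k=\ell_{k-1}\otimes e_0+\ell_k\otimes\ii a_k$ gives
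\[
\mathrm dY^k=Y^{k-1}\D t+\ii Y^ka_k\cdot\mathrm d\hat Z,\qquad Y_0^k=0 .
\]
By variation of constants, with $s_0=0$ and $s_{k+1}=t$,
\[
Y_t^k=\int_{0<s_1<\dots<s_k<t}\exp\Big(\ii\sum_{j=0}^ka_j\cdot(\hat Z_{s_{j+1}}-\hat Z_{s_j})\Big)\D s .
\]
This is bounded by $T^k/k!$. Hence the real and imaginary parts of $\ell_k$ lie in $\cB$, and $\int Y^k\D\eta=0$.

Write $a_j=(\omega_j,y_j)$ and fix $y_j\in\R^m$ with $|y_j|<1$. As a function of $\omega\in\R^{k+1}$, the quantity $\int Y^k\D\eta$ is the Fourier transform of a compactly supported complex measure in the variables $(s_{j+1}-s_j)_{j\le k}$. It vanishes near $\omega=0$, so that measure is zero. These variables determine $(s_1,\dots,s_k,t)$. Thus, for every bounded Borel function $g$,
\[
\int\int_{0<s_1<\dots<s_k<t}g(s,t)\exp\Big(\ii\sum_{j=0}^ky_j\cdot(Z_{s_{j+1}}-Z_{s_j})\Big)\D s\D\eta=0 .
\]
Now let $y$ take the value $y_j$ on $(u_j,u_{j+1}]$, where $0=u_0<\dots<u_N=T$ and the first interval is taken to include $0$. For $0\le k<N$, choose
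\[
g(s,t)=\chi(t)\,\one_{(u_k,u_{k+1}]}(t)\,\delta^{-k}\prod_{j=1}^k\one_{(u_j,u_j+\delta)}(s_j).
\]
Since $Z$ is continuous, the inner integral converges boundedly, as $\delta\to0$, to $\chi(t)\one_{(u_k,u_{k+1}]}(t)e^{\ii I_t(y)}$. Summing over $k$ proves \eqref{eq:step1}.

\medskip\noindent\emph{Step 2: the quadratic variation.} Let $\sup|y|<\frac12$ and $0\le b\le\frac12$, and put $t_j=jT/n$. Apply \eqref{eq:step1} to $y+b\sum_j\zeta_j\one_{(t_j,t_{j+1}]}$, and average over all choices of $\zeta_j\in\{\pm e_1,\dots,\pm e_m\}$. With $\Delta_j(t)=Z_{t_{j+1}\wedge t}-Z_{t_j\wedge t}$, this gives
\[
\int\chi(t)\,e^{\ii I_t(y)}\,\Pi_n(t)\D\eta=0,\qquad
\Pi_n(t)=\prod_{j=0}^{n-1}\Big(\frac1m\sum_{k=1}^m\cos\big(b\Delta_j^k(t)\big)\Big).
\]
Along a subsequence, almost surely and uniformly in $t$, we have $\max_j|\Delta_j(t)|\to0$ and $\sum_j|\Delta_j(t)|^2\to Q_t$. The logarithm of the $j$-th factor is $-b^2|\Delta_j|^2/(2m)+O(|\Delta_j|^4)$, so $\Pi_n(t)\to e^{-b^2Q_t/(2m)}$. Since $|\Pi_n|\le1$, we obtain
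\[
\int\chi(t)\,e^{\ii I_t(y)}e^{-aQ_t}\D\eta=0\qquad\text{for }0\le a\le1/(8m).
\]
The left side is the Laplace transform of a finite complex measure on $[0,\infty)$, namely the image under $Q$ of $\chi e^{\ii I(y)}\eta$. It is holomorphic for $\operatorname{Re}a>0$, so it vanishes identically and that measure is zero. Hence, for every $R$,
\begin{equation}\label{eq:step2}
\int\chi(t)\,\one_{Q_t\le R}\,e^{\ii I_t(y)}\D\eta=0\qquad\text{whenever }\sup|y|<\tfrac12 .
\end{equation}

\medskip\noindent\emph{Step 3: all frequencies.} Fix $R$ and an arbitrary step function $y$, and put
\[
F(s)=\int\chi(t)\,\one_{Q_t\le R}\,e^{\ii sI_t(y)}\D\eta,\qquad s\in\R .
\]
Let $N_R=\sup\{|Z_t-Z_0|:Q_t\le R\}$. On $\{Q_t\le R\}$ we have $|I_t(y)|\le C_yN_R$. The maximum of a continuous local martingale with bracket at most $R$ has Gaussian tails, so $\norm{N_R}_{L^r}\le C\sqrt{Rr}+\norm{\Gamma_R}_{L^r}$ for $r\ge1$. By \eqref{eq:local} and \eqref{eq:eta}, $F$ is smooth and
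\[
\sup_s|F^{(n)}(s)|\le C^{n+1}L_n^n,\qquad L_n=n+\norm{\Gamma_R}_{L^{2pn}},
\]
with $C$ independent of $n$. The norms $\norm{\Gamma_R}_{L^r}$ increase with $r$, so \eqref{eq:C} gives $\sum_n\norm{\Gamma_R}_{L^{2pn}}^{-1}=\infty$. Moreover,
\[
2^k/L_{2^k}\ge\tfrac12\min\big\{1,\ 2^k\norm{\Gamma_R}_{L^{2p2^k}}^{-1}\big\}.
\]
Cauchy's condensation test, used twice, therefore gives $\sum_n1/L_n=\infty$.

The Denjoy--Carleman theorem \cite[Thm.~1.3.8]{Hormander} states that a smooth function with these bounds, for a nondecreasing sequence with $\sum_n1/L_n=\infty$, is zero if all its derivatives vanish at one point. By \eqref{eq:step2}, $F$ vanishes near $0$. Hence $F(1)=0$.

Let $R\to\infty$ and take $\chi(t)=e^{\ii\omega t}$. We find that, for all $u_1,\dots,u_N$, the image of $\eta$ under $(t,Z_{u_1\wedge t}-Z_0,\dots,Z_{u_N\wedge t}-Z_0)$ has zero Fourier transform. So $\eta$ vanishes on an algebra that generates $\cP$ up to evanescent sets, and $\eta=0$. \qed

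\section{Sharpness of the Drift Condition}\label{app:sharp}

We prove Proposition~\ref{prop:sharp} using the classical product of Ingham \cite{Ingham}. Put $a_k=\kappa/c_k$, with $\kappa$ chosen so that $\sum_ka_k=T/4$, and let
\[
\psi(z)=\prod_{k\ge1}\frac{\sin(a_kz)}{a_kz}.
\]
This function is entire, with $\psi(0)=1$ and $|\psi(z)|\le e^{T|z|/4}$. On $\R$ it is real, bounded by $1$ and integrable, and it satisfies $|z|^n|\psi(z)|\le(c_n/\kappa)^n$. Let $\xi$ have density $\varrho=\psi^2/\int_\R\psi^2$. Then $\norm\xi_{L^n}\le Cc_n$.

Take $X_t=W_t+\xi t$, where $W$ is a Brownian motion independent of $\xi$, in the filtration generated by $\xi$ and $W$. Then $\Gamma_R\le T|\xi|$ and $X\in\mathbf H^p$ for all $p$. The law of $X$ is a mixture of Cameron--Martin shifts, so it is equivalent to Wiener measure. By It\^o's formula, the strategy $-2e^{-2(T-t)}\sin(2X_t)$ replicates $\pi$ from $\pi_0$.

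Let $f\in\cH$. We may assume that $G_f\in L^2$. Conditionally on $\xi=z$, the signature solves
\[
\mathrm dS=S\otimes(e_0+ze_1+\tfrac12e_{11})\D t+S\otimes e_1\D W .
\]
This is a linear It\^o equation in $l^2(\W)$ with bounded operator coefficients, so its solution has bounded second moments on $[0,T]$. Taking expectations gives
\[
g(z):=\E[G_f\mid\xi=z]=z\int_0^T\big\langle f,\exp\big(t(e_0+ze_1+\tfrac12e_{11})\big)\big\rangle\D t .
\]
The right side is entire in $z$, and $|g(z)|\le T\norm f\,|z|\,e^{T(|z|+3/2)}$. Hence $(\pi_0+g)\varrho$ is entire of exponential type at most $3T/2$. It lies in $L^1(\R)\cap L^2(\R)$, because $\int g^2\varrho<\infty$ and $\varrho$ is bounded. By the Paley--Wiener theorem its Fourier transform vanishes at $\pm2T$, so that
\[
\E[(\pi_0+G_f)\cos(2T\xi)]=0 .
\]
In the same way $\E\cos(4T\xi)=0$. Since $\E[\pi\mid\xi]=e^{-2T}\cos(2T\xi)$, we conclude that
\[
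\E[(\pi-\pi_0-G_f)\cos(2T\xi)]=e^{-2T}\,\E\cos^2(2T\xi)=\tfrac12e^{-2T}.
\]
The stated lower bound follows. \qed

\section{Existence of Multipliers}\label{app:general}

We prove Theorem~\ref{thm:general}. The space $\cD_0$ plays the role of the Orlicz heart in utility maximisation \cite{BF}, where passing to convex combinations is also a standard device. Part (iv) is a Hilbert space instance of the epi-consistency of convex programs \cite{KW}.

\medskip\noindent\emph{Step 1: smoothing.} Let $q(r)=r^2/2$ for $|r|\le1$ and $q(r)=|r|-\frac12$ otherwise. Put
\[
V_k(u)=\one_{\norm\Phi\le k}\,\inf_{v\in\R}\{V(v)+kq(u-v)\}.
\]
The infimum may be taken over rational $v$, so $V_k$ is measurable. It is convex and $k$-Lipschitz in $u$, and $0\le V_k\le V_{k+1}\le V$. The infimum is attained, so at each point $V_k$ is touched from above by a differentiable function. Being convex, it is therefore differentiable. If $s\in\partial V(u)$ and $k\ge\max(|s|,\norm\Phi)$, the subgradient inequality gives $V_k(u)\ge V(u)-s^2/(2k)$. Hence $V_k\uparrow V$.

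The functional $J_k(f)=\E V_k(G_f)+\frac\lambda2\norm f^2$ is continuous and strongly convex. Let $f_k$ be its minimiser, and put $v_k=J_k(f_k)$ and $\alpha_k=V_k'(G_{f_k})$. Then $|\alpha_k|\le k\one_{\norm\Phi\le k}$, and differentiation under the expectation gives
\begin{equation}\label{eq:fk}
\lambda f_k=-\E[\alpha_k\Phi].
\end{equation}

\medskip\noindent\emph{Step 2: the minimiser.} For $l\ge k$,
\[
\inf J\ge v_l\ge J_k(f_l)\ge v_k+\tfrac\lambda2\norm{f_l-f_k}^2 .
\]
Since $\inf J\le J(0)<\infty$, the $v_k$ increase to a finite limit $v$, and the $f_k$ converge to some $f_\lambda$. Letting $l\to\infty$ gives $J_k(f_\lambda)\le v$. By monotone convergence, $J(f_\lambda)\le v\le\inf J$. So $f_\lambda$ is a minimiser, and it is unique by strong convexity.

\medskip\noindent\emph{Step 3: the multiplier.} Fix a scenario. The convex functions $V_k$ converge to $V$ locally uniformly, and $G_{f_k}\to G_{f_\lambda}$. From
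\[
V_k(u)\ge V_k(G_{f_k})+\alpha_k(u-G_{f_k}),\qquad u\in\R,
\]
we see that $\bar\alpha=\sup_k|\alpha_k|$ is finite and that all cluster points of $(\alpha_k)$ lie in the closed interval $\partial V(G_{f_\lambda})$.

The sequence $\alpha_k/(1+\bar\alpha)$ is bounded in $L^2$. By weak compactness and Mazur's lemma, there are finite convex combinations $\beta_k=\sum_{l\ge k}c_{kl}\alpha_l$, with deterministic weights, that converge almost surely to some $\alpha$. Then $\alpha\in\partial V(G_{f_\lambda})$ almost surely. By \eqref{eq:fk},
\[
-\lambda^{-1}\E[\beta_k\Phi]=\sum_lc_{kl}f_l\to f_\lambda .
\]

Let $h\in\cD$ and put $Y_k=\sum_lc_{kl}\alpha_lG_{h-f_l}$. Convexity gives $\alpha_lG_{h-f_l}\le V_l(G_h)$, so $Y_k\le V(G_h)\in L^1$. Since $\bar\alpha<\infty$, we have $Y_k\to\alpha G_{h-f_\lambda}$ almost surely. By \eqref{eq:fk},
\[
\E Y_k=-\lambda\sum_lc_{kl}\sprod{f_l}{h-f_l}\to-\lambda\sprod{f_\lambda}{h-f_\lambda}.
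\]
Fatou's lemma, applied to $V(G_h)-Y_k\ge0$, shows that $\alpha G_{h-f_\lambda}$ is integrable and that \eqref{eq:VI} holds. The case $h=0$ shows that $\alpha G_{f_\lambda}$ is integrable, and hence so is $\alpha G_h$. Thus $\alpha$ is a multiplier, and (iii) is proved.

Conversely, suppose that $f\in\cD$ has a multiplier. For every $h\in\cD$, convexity bounds $J(h)-J(f)$ below by the left side of \eqref{eq:VI}. Hence $f=f_\lambda$, which completes (i). For (ii), replace $h\in\cD_0$ by $th$ in \eqref{eq:VI} and let $t\to\pm\infty$.

\medskip\noindent\emph{Step 4: empirical minimisers.} Let $J^{(n)}$ and $J_k^{(n)}$ be the empirical versions of $J$ and $J_k$, and let $f^{(n)}$ minimise $J^{(n)}$. The gradient of $J_k^{(n)}$ at $f_k$ is
\[
g_{n,k}=\frac1n\sum_{j=1}^n(\alpha_k\Phi)(x_j)+\lambda f_k .
\]
By \eqref{eq:fk} and the strong law of large numbers in $\cH$, it tends to zero almost surely as $n\to\infty$. Strong convexity gives
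\[
\min J^{(n)}\ge\min J_k^{(n)}\ge J_k^{(n)}(f_k)-\frac{\norm{g_{n,k}}^2}{2\lambda}\longrightarrow v_k .
\]
So $\liminf_n\min J^{(n)}\ge v=J(f_\lambda)$ almost surely. Also $J^{(n)}(f_\lambda)\to J(f_\lambda)$ almost surely. Therefore
\[
\tfrac\lambda2\norm{f^{(n)}-f_\lambda}^2\le J^{(n)}(f_\lambda)-\min J^{(n)}\to0,
\]
which proves (iv). \qed

\section{Consistency of the Stopped Hedge}\label{app:conv}

We prove Theorem~\ref{thm:conv}(ii). The sampling error is handled by the stability argument of Christmann and Steinwart \cite{ChS}. We may assume that $R_n\ge1\ge\lambda_n$. Write $\Psi_n=\Phi_{\sigma_{R_n}}$, $r_n=R_n/\lambda_n$ and $\gamma=1/\max(p,2)$. Let $g_n$ minimise $\cR_{R_n}(f)+\frac{\lambda_n}2\norm f^2$.

We first show that $\cR_{R_n}(g_n)\to v^*$. Given $f\in\cH$, stop the strategy $f$ at the earlier of $\sigma_R$ and the first time that $|f(t)|$ exceeds $j$. The resulting strategies are bounded, so they lie in $\Theta^p$. Their gains are bounded by $R\norm f$ and converge to $\sprod{f}{\Phi_{\sigma_R}}$ as $j\to\infty$. Hence $\cR_R(f)\ge v^*$. In the other direction, let $h\in\cB^d$. Almost surely $\sigma_R=T$ for large $R$, so \eqref{eq:BDG} and dominated convergence give
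\[
\cR_{R_n}(g_n)\le\cR_{R_n}(h)+\tfrac{\lambda_n}2\norm h^2\to\cR(h).
\]
The infimum of the right side over $h$ is $v^*$, by part (i).

It remains to compare $\hat f_n$ with $g_n$. Since $\norm{\Psi_n}\le R_n$, Theorem~\ref{thm:general} gives $\alpha_n\in\partial V(\sprod{g_n}{\Psi_n})$ with $\lambda_ng_n=-\E[\alpha_n\Psi_n]$. From $\lambda_n\norm{g_n}^2\le2\cR(0)$ we get $|\sprod{g_n}{\Psi_n}|\le Cr_n$. By \eqref{eq:subgrad},
\[
\norm{\alpha_n}_{L^q}\le Cr_n^{p-1},\qquad q=\frac1{1-\gamma}=\min\Big(2,\frac p{p-1}\Big).
\]
The vector $\Delta_n=\frac1n\sum_j(\alpha_n\Psi_n)(x_j)+\lambda_ng_n$ is a subgradient of the empirical objective at $g_n$. Strong convexity gives $\norm{\hat f_n-g_n}\le\norm{\Delta_n}/\lambda_n$.

Moreover, $\Delta_n$ is an average of independent centred vectors $Y_j$. Symmetrisation and $q\le2$ give
\[
\E\Big\lVert\sum_jY_j\Big\rVert^q\le2^q\,\E\Big(\sum_j\norm{Y_j}^2\Big)^{q/2}\le2^q\sum_j\E\norm{Y_j}^q .
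\]
Hence $\E\norm{\Delta_n}\le CR_nr_n^{p-1}n^{-\gamma}$. The quantity $\delta_n=R_n\norm{\hat f_n-g_n}$ bounds the difference of the two gains in every scenario, and it satisfies $\E\delta_n\le Cr_n^{p+1}n^{-\gamma}\to0$. On $\{\delta_n\le1\}$, \eqref{eq:subgrad} gives
\[
|\cR_{R_n}(\hat f_n)-\cR_{R_n}(g_n)|\le Cr_n^{p-1}\delta_n .
\]
The right side has expectation at most $Cr_n^{2p}n^{-\gamma}$, which tends to zero. \qed

\end{document}
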